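# A SHORT PROOF OF ROLPH'S CONSISTENCY THEOREM FOR MIXING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\mathcal G$ be the set of probability distributions on $[0,1]$, a compact metrizable space under weak convergence. Let $q_1,q_2,\dots$ be continuous nonnegative functions on $[0,1]$ with sum 1, and put

$$q_x(G)=\int_0^1 q_x(t)\,dG(t),\qquad G\in\mathcal G. \tag{1}$$

Throughout, the family is taken to be identifiable, meaning that the numbers (1) determine $G$. The observations $X_1,X_2,\dots$ are independent, with $P(X_i=x)=p_x=q_x(G_0)$ for an unknown $G_0$.

Rolph [14] defined a prior $\mu$ on $\mathcal G$ by drawing each moment uniformly from the range that the earlier moments allow. His main theorem ([14], (28) and Theorem 4) states that the posterior is consistent at every $G_0$, and that for polynomial $q_x$ his moment estimates are consistent too. We prove this theorem in full, with an exponential rate for the posterior.

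The proof has two steps. First, $\mu$ is unchanged when a random atom is mixed into $G$. Second, near any $G\ne G_0$, mixing in a suitable atom multiplies the likelihood by an exponentially large factor. Together these show that a neighborhood of such a $G$ has exponentially small posterior mass. No entropy inequalities, tests or truncation of the data are needed. The only special results quoted are three classical facts about moments.

The argument in [14] passes through two general theorems on priors over sequences. The first, which also follows from Schwartz [15], requires positive prior mass on relative entropy neighborhoods of the truth. We show that this condition can fail for $\mu$, so the usual appeal to Schwartz's theorem does not prove the result. The second, Theorem 2 of [14], is meant to remove the condition, but it is false; the obstruction is of the kind found by Freedman [6]. Thus the present proof also closes a gap. Among later papers, Meeden [11] constructs a prior for mixing distributions on $[0,\infty)$, and Datta [2] proves convergence in probability of posterior means under regularity conditions.

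Both steps have antecedents. The invariance in the first is Sethuraman's equation [16] for the Dirichlet process. Nakano, Trinh and Trinh [12, Theorem 4.4] obtain Dirichlet processes from a family of independent beta canonical moments. Rolph's prior is the boundary case $a=b=0$, $c=1$ of their family, in which $a,b>0$. Like them, we pass to the limit in a finite model of Killip and Nenciu [9], here in the form given by Gamboa and Rouault [7, Lemma 4.7], and we derive what is needed about that model directly. The second step adapts Pfanzagl's proof of consistency for maximum likelihood [13] (see also [1]), with the one-atom perturbations of Lindsay [10]. The contribution here is to combine the two, so that invariance of the prior replaces the entropy condition.

Section 2 proves the invariance, Section 3 defines the estimates, and Section 4 completes the proof. The remaining sections are supplements. Section 5 treats polynomial approximations to the $q_x$ whose relative error tends to zero. Section 6 treats priors within constant factors of $\mu$, and gives a counterexample to Theorems 2 and 6 of [14].

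**2. The prior on moment space.** Write $m_i=m_i(G)=\int t^i\,dG(t)$. The vectors $(m_1,\dots,m_N)$ form a compact convex set $D^N$ with nonempty interior. At an interior point, let $[\underline m_i,\bar m_i]$ be the range of the $i$th moment when the earlier ones are held fixed, and set

$$d_i=\bar m_i-\underline m_i,\qquad c_i=(m_i-\underline m_i)/d_i,\qquad u_i=c_i(1-c_i).$$

The $c_i$ are called canonical moments. Rolph's prior $\mu$ is the law of $G$ under which they are independent and uniform on $(0,1)$. Let $\rho=\int G\,d\mu(G)$ be the prior mean.

Under $\mu$ the first $N$ moments have a positive density on the interior of $D^N$. Since moments generate the topology of $\mathcal G$, every nonempty open subset of $\mathcal G$ has positive $\mu$-measure. If $I$ is nonempty and open in $[0,1]$, then $\{G:G(I)>0\}$ is such a subset, so $\rho(I)>0$.

We use the following classical facts; see [8] and [4].

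(a) The map $(m_1,\dots,m_N)\mapsto(c_1,\dots,c_N)$ is a diffeomorphism from the interior of $D^N$ onto $(0,1)^N$, and $d_i=u_1\cdots u_{i-1}$ ([4], Theorem 1.4.9).

(b) Let $\underline\Delta_{2k-1}=\det(m_{i+j+1})$ and $\bar\Delta_{2k-1}=\det(m_{i+j}-m_{i+j+1})$, where $0\le i,j<k$ and empty determinants equal 1. For odd $i$,

$$m_i-\underline m_i=\underline\Delta_i/\underline\Delta_{i-2},\qquad \bar m_i-m_i=\bar\Delta_i/\bar\Delta_{i-2}.$$

(c) (Gauss quadrature.) Taking moments is a bijection from the distributions $\sum_{j=1}^k w_j\delta_{t_j}$, with $0<t_1<\dots<t_k<1$ and all $w_j>0$, onto the interior of $D^{2k-1}$. The nodes $t_j$ are the eigenvalues of the $k\times k$ tridiagonal matrix with entries

$$J_{jj}=z_{2j-2}+z_{2j-1},\qquad J_{j,j+1}=1,\qquad J_{j+1,j}=z_{2j-1}z_{2j},$$

where $z_0=0$, $z_1=c_1$ and $z_i=(1-c_{i-1})c_i$ for $i\ge2$. (These are the recurrence coefficients of the orthogonal polynomials; see [3], (2.3)–(2.5).)

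LEMMA. *Let $G\sim\mu$, $T\sim\rho$ and a uniform variable $S$ on $[0,1]$ be independent. Then $(1-S)G+S\delta_T\sim\mu$. That is, for every continuous $f$ on $\mathcal G$,*

$$\int f\,d\mu=\iiint f\big((1-s)G+s\delta_t\big)\,ds\,d\rho(t)\,d\mu(G). \tag{2}$$

PROOF. We prove a version with $k$ atoms and let $k\to\infty$. Put $N=2k-1$. Take $c_1,\dots,c_N$ independent, with the density of $c_i$ proportional to $u_i^{-i/(2k)}$. Let $G_k=\sum w_j\delta_{t_j}$ be the distribution they determine through (a) and (c). For fixed $i$ the law of $c_i$ tends to the uniform law as $k\to\infty$, so the law of $G_k$ tends to $\mu$.

*The weights.* By (a) and (b),

$$\underline\Delta_N\bar\Delta_N=\prod_{i\le N,\ i\text{ odd}}u_id_i^2=d_1d_2\cdots d_{2k}=\prod_{i=1}^N u_i^{2k-i}.$$

The matrix $\partial m/\partial c$ is triangular, with determinant $d_1\cdots d_N=\prod u_i^{2k-i-1}$. Hence $(m_1,\dots,m_N)$ has density proportional to

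$$\prod_{i=1}^N u_i^{-i/(2k)-(2k-i-1)}=(\underline\Delta_N\bar\Delta_N)^{1/(2k)-1}. \tag{3}$$

Now change variables to $(w_1,\dots,w_{k-1},t_1,\dots,t_k)$. With $A$ the Vandermonde matrix of the nodes, the matrices in (b) are $A\operatorname{diag}(w_jt_j)A^{\mathsf T}$ and $A\operatorname{diag}(w_j(1-t_j))A^{\mathsf T}$. So each of $\underline\Delta_N$ and $\bar\Delta_N$ is $\prod w_j$ times a function of the nodes. The same is true of the Jacobian, because $\partial m_i/\partial w_j=t_j^i-t_k^i$ and $\partial m_i/\partial t_j=w_j\,i\,t_j^{i-1}$. By (3), the new density is $\prod w_j^{1/k-1}$ times a function of the nodes. Thus $w$ is Dirichlet$(1/k,\dots,1/k)$ and is independent of the nodes.

*The identity for $k$ atoms.* Let $e_j$ be the $j$th unit vector, and take $S$ independent of $G_k$. Then $(1-S)w+Se_j$ is Dirichlet with the $j$th parameter raised by 1. To see this, write $w$ as a normalized vector of independent gamma variables of shape $1/k$. Their sum is standard exponential and independent of $w$. Add a further standard exponential variable to the $j$th coordinate and normalize again.

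The new Dirichlet law has density $kw_j$ with respect to the old one, and these densities average to 1 over $j$. Therefore, with $\rho_k=k^{-1}\sum\delta_{t_j}$,

$$Ef(G_k)=E\iint f\big((1-s)G_k+s\delta_t\big)\,ds\,d\rho_k(t). \tag{4}$$

*The limit.* Fix $r$. By (c), $m_r(\rho_k)=k^{-1}\sum_j(J^r)_{jj}$. The $j$th term is bounded by a constant depending only on $r$, and involves only those $c_i$ with $|i-2j|\le2r+3$. The $c_i$ are independent, so $m_r(\rho_k)$ has variance $O(1/k)$. The weights have mean $1/k$ and are independent of the nodes, so

$$Em_r(\rho_k)=Em_r(G_k)\to m_r(\rho).$$

Hence $\rho_k\to\rho$ in probability, and $(G_k,\rho_k)\to(G,\rho)$ in law. The double integral in (4) is a bounded continuous function of $(G_k,\rho_k)$, so (2) follows. Q.E.D.

REMARK. By the uniqueness result in [16], the lemma identifies Rolph's prior as Ferguson's Dirichlet process [5] with parameter $\rho$. We do not need this identification.

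**3. The estimates.** The likelihood and the posterior are

$$L_n(G)=\prod_{i=1}^n q_{X_i}(G),\qquad \mu_n(U)=\int_U L_n\,d\mu\Big/\int_{\mathcal G} L_n\,d\mu. \tag{5}$$

The denominator is positive almost surely, since $L_n$ is continuous, $L_n(G_0)>0$ almost surely, and $\mu$ charges every nonempty open set. The posterior mean $\int G\,d\mu_n(G)$ has moments $\hat m_j=\int m_j\,d\mu_n$.

When the $q_x$ are polynomials, let $K_n=\max_{i\le n}\deg q_{X_i}$, and let $\hat G_n\in\mathcal G$ be any estimate with

$$m_j(\hat G_n)=\hat m_j,\qquad 1\le j\le K_n. \tag{6}$$

Rolph's estimate ([14], (18)) satisfies (6), as do his variants that fit more moments. No other property of these estimates will be used.

**4. Consistency.** Let $\mathcal X=\{x:p_x>0\}$. Since $\sum_{\mathcal X}p_x=1$, identifiability gives

$$q_x(G)=p_x\ \text{ for all }x\in\mathcal X\quad\Longrightarrow\quad G=G_0. \tag{7}$$

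THEOREM 1. *Let the $q_x$ be continuous and the family identifiable. For every $G_0\in\mathcal G$ and every open neighborhood $V$ of $G_0$ there is a $\kappa>0$ such that, almost surely, $\mu_n(\mathcal G\setminus V)\le e^{-\kappa n}$ for all large $n$. In particular, $\mu_n$ converges weakly to the point mass at $G_0$ almost surely.*

PROOF. The set $\mathcal G\setminus V$ is compact. It therefore suffices to show that each $H\ne G_0$ has an open neighborhood $U$ whose posterior mass almost surely decays at a fixed exponential rate. All sums below are over $\mathcal X$.

We have $p_x^2/q_x(H)\ge2p_x-q_x(H)$, the left side being $+\infty$ if $q_x(H)=0$. By (7) the inequality is strict for some $x$. Summing gives $\sum p_x^2/q_x(H)>1$, and so $\sum p_x^2/(q_x(H)+\eta)>1$ for some $\eta>0$. This last sum is the $G_0$-average of

$$t\mapsto\sum p_x\,\frac{q_x(t)}{q_x(H)+\eta},$$

so this function exceeds 1 at some point $\tau$. For open neighborhoods $U$ of $H$ and $I$ of $\tau$, put

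$$y_x=\inf_{G\in U,\ t\in I}\ \frac{q_x(t)}{q_x(G)+\eta}\ \in[0,1/\eta].$$

By continuity and monotone convergence, we can take $U$ and $I$ so small that $\sum p_xy_x>1$. The function $s\mapsto\sum p_x\log(1-s+sy_x)$ then vanishes at 0 and has positive derivative there. Choosing $a$ small and then $b$ close to $a$, we obtain $0<a<b<1$ with

$$\gamma=\sum p_x\log(1-b+ay_x)>0.$$

For $G\in U$, $t\in I$ and $a\le s\le b$,

$$q_x\big((1-s)G+s\delta_t\big)=(1-s)q_x(G)+sq_x(t)\ge(1-b+ay_x)\,q_x(G).$$

Apply (2) with $f=L_n$, and restrict the integral on the right to these $G$, $t$ and $s$. This gives

$$\int_{\mathcal G} L_n\,d\mu\ \ge\ (b-a)\,\rho(I)\prod_{i=1}^n(1-b+ay_{X_i})\int_U L_n\,d\mu. \tag{8}$$

Here $\rho(I)>0$. By the strong law for bounded variables, the product is $e^{n\gamma+o(n)}$ almost surely. Hence $\mu_n(U)\le e^{-n\gamma+o(n)}$, as required. The last assertion follows by letting $V$ run through a countable base at $G_0$. Q.E.D.

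THEOREM 2. *Under the assumptions of Theorem 1, the posterior mean converges to $G_0$ almost surely. If the $q_x$ are polynomials, so does every sequence $\hat G_n$ satisfying (6).*

PROOF. Theorem 1 gives $\hat m_j\to m_j(G_0)$ for all $j$, which is the first assertion. Almost surely, each $x\in\mathcal X$ is eventually observed. From then on $\deg q_x\le K_n$, so by (6) and Theorem 1,

$$q_x(\hat G_n)=\int q_x(G)\,d\mu_n(G)\to p_x.$$

By (7), the only limit point of $\hat G_n$ in the compact space $\mathcal G$ is $G_0$. Q.E.D.

This completes the proof of Rolph's theorem.

REMARK. The proofs use only $\sum_xq_x(t)\le1$ and $\sum_xp_x=1$. They therefore cover the geometric and negative binomial examples of [14], whose mass vanishes at one endpoint, for every $G_0$ without an atom there.

**5. Approximation of continuous functions.** For computation, Rolph replaces positive continuous $q_x$ by polynomials. Let $0<\epsilon_n<1$, and let $q_{xn}$ be polynomials with

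$$|q_{xn}(t)-q_x(t)|\le\epsilon_nq_x(t),\qquad 0\le t\le1. \tag{9}$$

They exist by the Weierstrass theorem when $q_x$ is positive. Define $\mu_n^*$ by (5), and $\hat G_n^*$ by (6), with $q_{xn}$ in place of $q_x$ throughout.

THEOREM 3. *Under the assumptions of Theorem 1, if (9) holds with $\epsilon_n\to0$, then almost surely $\int m_j\,d\mu_n^*\to m_j(G_0)$ for all $j$, and $\hat G_n^*\to G_0$.*

PROOF. By (9),

$$\mu_n^*\le\Big(\frac{1+\epsilon_n}{1-\epsilon_n}\Big)^n\mu_n=e^{o(n)}\mu_n.$$

So Theorem 1 shows that $\mu_n^*$ converges to the point mass at $G_0$. Once $x$ has been observed, $q_{xn}(\hat G_n^*)=\int q_{xn}(G)\,d\mu_n^*(G)$. Thus $q_x(\hat G_n^*)$ is within $2\epsilon_n$ of $\int q_x(G)\,d\mu_n^*(G)$, which tends to $p_x$. Now apply (7) as before. Q.E.D.

This contains Theorem 5 of [14] and the consistency of the estimate (30) there, both of which assume $n\epsilon_n\to0$. Rolph also suggests truncating power series at an arbitrary order tending to infinity. We claim consistency for such truncations only when they satisfy (9) with $\epsilon_n\to0$. Some restriction is needed, since a truncated likelihood can vanish identically.

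**6. Other priors.** If a prior $\xi$ satisfies $C^{-1}\mu\le\xi\le C\mu$ for a constant $C$, its posterior satisfies $\xi_n\le C^2\mu_n$. Theorems 1–3 then hold for $\xi$.

Rolph considers priors under which $m_i$, given the earlier moments, has density on $[\underline m_i,\bar m_i]$ proportional to a positive density $h_i$. The preceding observation applies if finitely many $h_i$ are nonconstant and these are bounded away from 0 and $\infty$. Theorem 6 of [14] asserts consistency for arbitrary positive $h_i$. That assertion fails even when only $h_1$ is nonconstant.

THEOREM 4. *There are an identifiable polynomial family, a $G_0\in\mathcal G$ and a positive probability density $h$ on $[0,1]$ such that:*

(i) *$\sum_xp_x\log(p_x/q_x(G))=\infty$ for $\mu$-almost every $G$;*

(ii) *under the prior $d\xi=h(m_1)\,d\mu$, the posterior mass of some neighborhood of $G_0$ tends to 0 almost surely.*

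PROOF. Under $\mu$, the variable $Y=1-m_1$ is uniform. By the lemma, so is $(1-S)Y+S(1-T)$. Hence for $0<\epsilon<1$,

$$\epsilon\ge\rho\{1\}\,P\big((1-S)Y\le\epsilon\big)=\rho\{1\}\,\epsilon\,\big(1+\log(1/\epsilon)\big).$$

Thus $\rho\{1\}=0$, and we can choose integers $3\le j_1<j_2<\cdots$ with $m_{j_n}(\rho)\le16^{-n}$. Choose $\pi_1,\pi_2,\ldots>0$ with sum 1 and with $\sum_{j\ge j_n}\pi_j\ge\frac12n^{-1/2}$ for all $n$. Set

$$q_{2j}(t)=\pi_jt^j/2,\qquad q_{2j-1}(t)=\pi_j(1-t^j/2),\qquad G_0=(\delta_0+\delta_1)/2.$$

The mixture determines all moments, so the family is identifiable. Also $p_{2j}=\pi_j/4$ and $p_{2j-1}=3\pi_j/4$.

(i) By Markov's inequality and the Borel–Cantelli lemma, $\mu$-almost every $G$ has $m_{j_n}(G)\le4^{-n}$ for all $n\ge n_0(G)$. Since moments decrease with their order,

$$\sum_j\pi_j\log\frac1{m_j(G)}\ge(\log4)\sum_{n\ge n_0}\ \sum_{j\ge j_n}\pi_j=\infty.$$

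The terms $x=2j-1,2j$ of the relative entropy add up to at least $\pi_j\big[\frac14\log(1/m_j(G))-\log2\big]$. This proves (i).

(ii) Let $B_l=[1-1/(2j_l),1)$. Let $h$ be the mixture that gives weight $\frac12$ to the uniform density on $[0,1]$ and weight $2^{-l-1}$ to the uniform density on $B_l$, for $l\ge1$. Then $h=\frac12$ on $[0,\frac34]$.

The probability that none of $X_1,\dots,X_n$ is an even number at least $2j_n$ is at most $(1-n^{-1/2}/8)^n$, which is summable. So almost surely, for all large $n$, the largest even observation $2M$ satisfies $j_l\le M<j_{l+1}$ for some $l\ge n$.

Remove the factors $\pi_j$ from the likelihood, which does not affect the posterior. What remains is at most $m_M(G)\le m_{j_l}(G)$. It is at least $4^{-n}$ when $m_1(G)\in B_{l+1}$, because then $m_j\ge m_1^j\ge\frac12$ for all $j\le M$. Therefore

$$\xi_n\{m_1<\tfrac34\}\le\frac{\frac12\,16^{-l}}{4^{-n}\,2^{-l-2}}\le2^{1-n}.$$

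Since $m_1(G_0)=\frac12$, this proves (ii). Q.E.D.

REMARK. Part (i) shows that Theorem 1 covers cases in which Schwartz's condition fails. Part (ii) contradicts Theorem 2 of [14] as well as its Theorem 6. That Theorem 2 requires only positive prior mass on relative entropy neighborhoods after the values of $x$ beyond any fixed level are pooled. The law of $(q_x(G))_{x\ge1}$ under $\xi$ meets this requirement, because $\xi$ charges every neighborhood of $G_0$. Yet the posterior of $q_2(G)=\pi_1m_1(G)/2$ is inconsistent. The faulty step follows (26) in [14], where the posterior given the pooled observations is identified with a marginal of the posterior given the full observations.
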